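# WORST-CASE EFFICIENCY OF BOUNDARY KERNEL DISTRIBUTION FUNCTION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- A boundary kernel estimate of a distribution function on $[0,1]$ can be a proper distribution, and it can then be plugged into any linear functional. We study the largest ratio $\rho$, over all such functionals, of its mean squared error to that of the empirical distribution. The density is fixed, positive and smooth, and the bandwidth $h\to0$ is nonrandom. For proper boundary kernels satisfying a minorisation condition and $h=O(n^{-1/2})$, we expand $\rho$ to second order. The lowest eigenvalue of a Schrödinger form, when it is not zero, decides whether all functionals are improved at once. If the density has a nonzero slope at an endpoint, then $\rho\to1$ if and only if $nh^3\to0$. At the MISE-optimal bandwidth this leaves a first order loss, which no correction confined to boundary regions of width $O(h)$ can remove. For wider, shrinking regions we find the exact asymptotic value of the least possible loss. It is attained by a proper estimator whose bandwidth tapers as a square root and which keeps the leading terms of the MISE.

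**Key-Words:**

- *kernel distribution function estimation; boundary kernels; linear functionals; relative efficiency; convex loss.*

**AMS Subject Classification:**

- 62G05, 62G20.

## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a random sample from a distribution function $F$ with density $f$ on a known interval, which we take to be $[0,1]$. Let $F_n$ be the empirical distribution function. The classical kernel estimator is
$$\bar F_{nh}(x)=\frac1n\sum_{i=1}^n\bar K\Big(\frac{x-X_i}{h}\Big),\qquad \bar K(u)=\int_{-\infty}^uK(v)\,dv,$$
where $K$ is a bounded symmetric density with support $[-1,1]$ and $h=h_n$ is a nonrandom bandwidth. We put $\mu=\int u^2K(u)\,du$ and $\nu=\int\bar K(1-\bar K)$.

When $F$ is smooth on the whole line, the mean integrated squared error has the expansion
$$\mathrm{MISE}=\frac1n\int F(1-F)-\frac{\nu h}{n}+\frac{\mu^2h^4}{4}\|f'\|_2^2+o\Big(\frac hn+h^4\Big)\tag{1.1}$$
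(see Jones [9], and Falk [4] for the pointwise gain). It fails when $f$ jumps at an endpoint. Tenreiro [15, 16] restores (1.1) by means of the boundary kernels of Gasser and Müller [6], and observes that the corrected estimator $\tilde F_{nh}$ can be a proper distribution function.

A proper estimate can replace $F_n$ in the calculation of any probability or moment. We ask what this replacement costs in the worst case. For an estimator $\hat F$ and a Lipschitz function $\phi$, put $\int\phi\,d\hat F=\phi(1)-\int_0^1\phi'\hat F$, and define
$$\rho(\hat F)=\sup_\phi\frac{\mathrm E\big(\int\phi\,d\hat F-\int\phi\,dF\big)^2}{\mathrm E\big(\int\phi\,dF_n-\int\phi\,dF\big)^2},\tag{1.2}$$
where the supremum is over the $\phi$ with $\mathrm{Var}\,\phi(X_1)>0$. Thus $\rho<1$ means that all functionals are improved at once, and $\limsup\rho>1$ means a first order loss.

The closest earlier work concerns one functional at a time. Silverman and Young [14] show that slight smoothing helps when $\phi(X_1)$ and $\phi''(X_1)$ are negatively correlated. See also Hall, DiCiccio and Romano [8], Fernholz [5] and Kozek and Jersky [10]. Muandet et al. [12] improve on the empirical measure in a given Hilbert norm. The plug-in results of Bickel and Ritov [1] and Giné and Nickl [7] control absolute errors, to first order, over restricted classes of functions. Criterion (1.2) is the analogue of the matrix mean squared error ordering used in ridge regression (Theobald [17]). We have not found it studied for boundary kernel estimators.

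In Section 2 we show that the proper boundary kernels are exactly those that are as good as $F_n$ for every convex loss at the uniform distribution. Section 3 gives a spectral criterion for $\rho<1$ when $f$ is positive and $f'\in L^2$. Section 4 deals with positive $C^2$ densities that have a nonzero slope at an endpoint. There we exhibit a boundary effect that (1.1) does not detect, and we find an asymptotically optimal correction for it. The proofs are collected in Section 5.

## 2. PROPER BOUNDARY KERNELS

For $0<h\le1/2$, the estimator of [15] is $\tilde F_{nh}(x)=n^{-1}\sum_iG_h(x,X_i)$, where
$$G_h(x,y)=\begin{cases}\bar K^L\big((x-y)/h;\,x/h\big),&0<x<h,\\ \bar K\big((x-y)/h\big),&h\le x\le1-h,\\ \bar K^R\big((x-y)/h;\,(1-x)/h\big),&1-h<x<1,\end{cases}$$
with $G_h=0$ for $x\le0$ and $G_h=1$ for $x\ge1$. Here $\bar K^L(\cdot;\alpha)$ and $\bar K^R(\cdot;\alpha)$ are the primitives of kernels with unit integral and zero mean, supported in $[-1,\alpha]$ and $[-\alpha,1]$ respectively. These conditions give
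$$\int_0^1G_h(x,y)\,dy=x,\qquad 0\le x\le1.\tag{2.1}$$

We call the boundary kernels *proper* if $G_h(\cdot,y)$ is nondecreasing for all $y\in\,]0,1[$. In that case it defines a probability measure $P(y,\cdot)$ on $[y-h,y+h]\cap[0,1]$, and
$$\int\phi\,d\tilde F_{nh}=\frac1n\sum_{i=1}^nP\phi(X_i),\qquad P\phi(y)=\int\phi(x)P(y,dx).$$
By (2.1), $P$ leaves Lebesgue measure invariant, so it is a contraction of $L^2=L^2[0,1]$. If $f$ is bounded away from zero and infinity, the supremum (1.2) may therefore be taken over all of $L^2$, which includes the indicators of all Borel sets.

Let $d(y)=\min(h,y,1-y)$. Some of our results use the following minorisation condition.

**(M)** The boundary kernels are proper and, for some $c_0\in\,]0,1/2]$ and all $h$ and $y$,
$$P(y,dx)\ge\frac{c_0}{d(y)}\,I\big(|x-y|\le c_0d(y)\big)\,dx.$$

Both proper families of [15] satisfy (M) when $K$ is nonincreasing on $[0,1]$, as we now check.

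**Example 2.1.** For $K^L(u;\alpha)=K^R(u;\alpha)=K(u/\alpha)/\alpha$ we have $G_h(x,y)=\bar K(u)$ with $u=(x-y)/d(x)$. The density of $P(y,\cdot)$ is $K(u)(1-ud'(x))/d(x)$. Since $|d'|\le1$, it is nonnegative, and it is at least $K(1/2)/(2d(y))$ for $|x-y|\le d(y)/4$.

**Example 2.2.** Let both boundary kernels be $K$ restricted to $[-\alpha,\alpha]$ and renormalised. Put $H=\bar K-1/2$. For $x=\alpha h<h$ and $v=(x-y)/h\in[-\alpha,\alpha]$, we have $G_h=1/2+H(v)/(2H(\alpha))$ and
$$\partial_xG_h=\frac{K(v)-K(\alpha)H(v)/H(\alpha)}{2hH(\alpha)}\ge\frac{K(v)}{2hH(\alpha)}\Big(1-\frac{|H(v)|}{H(\alpha)}\Big)\ge0.$$
Condition (M) follows from $\alpha/2\le H(\alpha)\le\|K\|_\infty\alpha$.

By a *convex loss* we mean a nonnegative functional $\mathcal L(G)=\sup_{j\in\mathbb N}\{a_j+\int G\,dm_j\}$, where the $m_j$ are finite signed measures on $[0,1]$. The Kolmogorov and $L^p$ distances to $F$ are examples. The next result is a Rao–Blackwell argument. It complements Remark 3.3 of [15].

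**Proposition 2.1.** *Fix $n$ and $h$.*

*(a) If the boundary kernels are proper, then $\mathrm E\tilde F_{nh}$ has a density $f_h$, and $\mathrm E_f\,\mathcal L(\tilde F_{nh})\le\mathrm E_{f_h}\mathcal L(F_n)$ for every convex loss.*

*(b) Let $F$ be uniform. Then $\mathrm E\,\mathcal L(\tilde F_{nh})\le\mathrm E\,\mathcal L(F_n)$ for every convex loss if and only if the boundary kernels are proper.*

**Remark 2.1.** Without boundary correction, $\rho(\bar F_{nh})=\infty$ for every positive $f$. Indeed, take $\phi(x)=(1-x/\epsilon)_+$ and let $\epsilon\to0$. The denominator in (1.2) tends to zero, while the numerator tends to $\mathrm E\bar F_{nh}(0)^2>0$.

## 3. SIMULTANEOUS IMPROVEMENT OF ALL FUNCTIONALS

Let $H^1$ be the space of absolutely continuous functions on $[0,1]$ with derivative in $L^2$, and let $\mathcal N=\{\phi\in L^2:\int f\phi=0,\ \int f\phi^2=1\}$. For $\tau\ge0$, define
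$$Q_\tau(\phi)=\int f\phi'^2+\int f'\phi\phi'-\tau\Big(\int f'\phi'\Big)^2,\qquad \Lambda(\tau)=\inf_{\phi\in\mathcal N\cap H^1}Q_\tau(\phi).$$

**Theorem 3.1.** *Assume (M), and let $f\in H^1$ be positive on $[0,1]$. If $\mu nh^2/4\to\tau\in[0,\infty[$, then $\Lambda(\tau)$ is finite and attained, and*
$$\rho(\tilde F_{nh})=1-\mu h^2\big(\Lambda(\tau)+o(1)\big).$$

The expansion does not depend on the boundary kernels, and it involves $K$ only through $\mu$.

**Corollary 3.1.** *Assume (M). Let $f\in H^1$ be positive on $[0,1]$ and not uniform, and let $h\to0$.*

*(a) If $\Lambda(0)<0$, then $\rho(\tilde F_{nh})>1$ for all large $n$.*

*(b) If $\Lambda(0)>0$, then $\Lambda$ has a unique zero $\tau_f$. Put $h_f=2(\tau_f/(\mu n))^{1/2}$. For all large $n$, we have $\rho(\tilde F_{nh})<1$ if $\limsup h/h_f<1$, and $\rho(\tilde F_{nh})>1$ if $\liminf h/h_f>1$.*

The borderline cases $\Lambda(0)=0$ and $h\sim h_f$ are not decided by the expansion.

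**Remark 3.1.** When the boundary terms vanish, $Q_0(\phi)=-\mathrm{Cov}(\phi(X_1),\phi''(X_1))$, which is the quantity considered in [14]. The substitution $u=\phi\sqrt f$ turns it into a Schrödinger form,
$$Q_0=\int u'^2-\frac14\int\Big(\frac{f'}{f}\Big)^2u^2,\qquad u\perp\sqrt f.$$
Such a function $u$ has a zero, so $\int u'^2\ge(\pi/2)^2\int u^2$. Hence $\Lambda(0)>0$ whenever $\|f'/f\|_\infty<\pi$. Conversely, choosing $u$ in the span of $1$ and $\cos\pi x$ shows that $\Lambda(0)<0$ whenever $\operatorname{ess\,inf}|f'/f|>2\pi$.

**Example 3.1.** Let $f(x)\propto e^{\pm2\beta x}$ with $0<\beta<\pi$. Then $\Lambda(0)>0$ if and only if
$$\cos\beta\cosh\beta+2\sin\beta\sinh\beta>1,$$
that is, if and only if $\beta<2.607\ldots$ In this case
$$\tau_f=\frac1{4\beta^2}\Big(1-\frac{1-\cos\beta\cosh\beta}{2\sin\beta\sinh\beta}\Big).$$
So all functionals can be improved at once even when the density varies by a factor of $180$ over its support.

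The positivity of $f$ cannot be dispensed with.

**Proposition 3.1.** *Assume (M). If $f$ is Lipschitz on $[0,1]$ and vanishes at some point of $[0,1]$, then $\rho(\tilde F_{nh})\ge1$ for all $n$ and $h$.*

## 4. A REMAINING BOUNDARY EFFECT AND ITS CORRECTION

In this section we assume the following condition.

**(F)** The density $f$ is positive and twice continuously differentiable on $[0,1]$, and
$$S=\frac{f'(0)^2}{f(0)}+\frac{f'(1)^2}{f(1)}>0.$$

The first result applies to every correction of $\bar F_{nh}$ that is confined to boundary regions of width $w=w_n$. The correction need not be linear or proper.

**Theorem 4.1.** *Assume (F). Let $h\le w$, $w\to0$ and $nh^2\to\infty$. If $\hat F_n$ coincides with $\bar F_{nh}$ on $[w,1-w]$, then*
$$\rho(\hat F_n)-1\ge(1+o(1))\,\frac{\mu h^2}{4w^2}\Big(\sqrt{1+\mu Snh^2w}-1\Big)^2.\tag{4.1}$$

The boundary kernels of Section 2 attain this bound between the orders $n^{-1/2}$ and $n^{-1/3}$.

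**Theorem 4.2.** *Assume (F) and (M), and let $h\to0$. Then $\rho(\tilde F_{nh})\to1$ if and only if $nh^3\to0$. If $nh^3\to0$ and $nh^2\to\infty$, then*
$$\rho(\tilde F_{nh})-1\sim\frac{\mu^3S^2}{16}\,(nh^3)^2.$$

**Remark 4.1.** The leading terms of (1.1) are minimised by $h_0=(\nu/(\mu^2\|f'\|_2^2\,n))^{1/3}$, which has exactly the critical order. For any boundary kernels, including the enlarged class of [16], and also for reflection, Theorem 4.1 with $w=h=h_0$ gives
$$\liminf\rho\ge1+\frac\mu4\bigg(\sqrt{1+\frac{\nu S}{\mu\|f'\|_2^2}}-1\bigg)^2.$$
For every truncated exponential density $S=2\|f'\|_2^2$, and the bound exceeds $1.039$ with the Epanechnikov kernel. It can be arbitrarily large for other densities.

The reason is that a correction on $[0,w]$ cannot change the value of the estimator at $w$. The region $[0,w]$ therefore carries an excess mass of about $\mu h^2f'(0)/2$, while the standard deviation of its empirical mass is about $(f(0)w/n)^{1/2}$. These are comparable when $w\asymp h\asymp n^{-1/3}$. The remedy is to take $w$ much larger than $h$ and to spread the excess mass evenly.

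Put $x^*=\min(x,1-x)$ and define, for $0<x<1$,
$$F^*_{nhw}(x)=\frac1n\sum_{i=1}^n\bar K\Big(\frac{x-X_i}{d_w(x)}\Big),\qquad d_w(x)=\min\Big(x^*,\ h\sqrt{x^*/w},\ h\Big),$$
with the value $0$ for $x\le0$ and $1$ for $x\ge1$. For $w=h$ this is Example 2.1. A square root scale near the boundary is familiar from beta kernels and Bernstein polynomials (Chen [3], Leblanc [11]). Here it turns out to be optimal, with the exact constant.

**Theorem 4.3.** *Assume (F), and let $w\to0$ and $w/h\to\infty$.*

*(a) The estimator $F^*_{nhw}$ is almost surely a continuous distribution function. It coincides with $\bar F_{nh}$ on $[w,1-w]$, and its MISE satisfies (1.1).*

*(b) If $nh^2w\to\infty$, then*
$$\rho(F^*_{nhw})-1\sim\frac{\mu^2S}{4}\,\frac{nh^4}{w}.$$
*This is asymptotically the least possible value among all estimators that coincide with $\bar F_{nh}$ on $[w,1-w]$.*

*(c) If $nh^4/w\to0$, there is a sequence $\epsilon_n=O((nh^4/w)^{1/2})$ such that, for every convex loss with $\mathrm E\,\mathcal L(F_n)^2<\infty$,*
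$$\mathrm E\,\mathcal L(F^*_{nhw})\le\mathrm E\,\mathcal L(F_n)+\epsilon_n\big(\mathrm{Var}\,\mathcal L(F_n)\big)^{1/2}.$$

**Remark 4.2.** Let $h\asymp n^{-1/3}$ and $h\le w\to0$. By Theorems 4.1 and 4.3, a correction of width $w$ with $\rho\to1$ exists if and only if $w/h\to\infty$. In that case all three parts of Theorem 4.3 apply.

## 5. PROOFS

We write $C$ for constants that do not depend on $n$, $h$ or $\phi$. Consider an estimator $n^{-1}\sum_iP\phi(X_i)$ of $\int f\phi$, where $P$ is any Markov kernel. Put
$$V\phi=P(\phi^2)-(P\phi)^2,\qquad b(g)=\int f\,(Pg-g).$$
If $\int f\phi=0$, then $n$ times the mean squared error is $\int f(P\phi)^2+(n-1)b(\phi)^2$. This equals $\int f\phi^2-D(\phi)$, where
$$D(\phi)=\int fV\phi-b(\phi^2)-(n-1)\,b(\phi)^2.\tag{5.1}$$

Suppose that $P$ leaves Lebesgue measure on $[0,1]$ invariant and that $f$ is positive and continuous. Then $1-\rho=\inf_{\mathcal N}D$. Moreover, $b(g)=\int(f_h-f)g$, where $f_h$ is the density of $\int f(y)P(y,\cdot)\,dy$. The Cauchy–Schwarz inequality then gives
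$$\rho\le1+\|f_h/f-1\|_\infty+n\chi^2,\qquad\chi^2=\int\frac{(f_h-f)^2}{f}.\tag{5.2}$$
We also put $\mathcal E(\phi)=\int_0^1V\phi=\|\phi\|_2^2-\|P\phi\|_2^2$.

**Proof of Proposition 2.1:** Given the sample, draw $Y_i$ from $P(X_i,\cdot)$ independently, and let $F_n^Y$ be their empirical distribution function. The $Y_i$ are independent and identically distributed. Their law is absolutely continuous because Lebesgue measure is invariant.

By (2.1) and monotonicity, for each $x$ we have $G_h(x+,y)=G_h(x,y)$ for almost all $y$. Hence the $Y_i$ have distribution function $\mathrm E\tilde F_{nh}$, and $\mathrm E(\int F_n^Y\,dm_j\mid X_1,\dots,X_n)=\int\tilde F_{nh}\,dm_j$ almost surely. Jensen's inequality gives (a). Since $f_h=1$ when $f=1$, it also gives the sufficiency in (b).

Conversely, suppose that $G_h(x,y)>G_h(x',y)$ for some $x<x'$ and some $y$. By continuity this holds on an interval of values of $y$, and that interval contains the whole sample with positive probability. The loss $\mathcal L(G)=(G(x)-G(x'))_+$ then has positive expectation for $\tilde F_{nh}$, and it vanishes for $F_n$. □

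The proof of Theorem 3.1 follows the compactness method for nonlocal energies of Bourgain, Brezis and Mironescu [2] and Ponce [13]. The first lemma uses Hardy's inequality to deal with the degeneracy of the kernels at the boundary.

**Lemma 5.1.** *Under (M), every $\phi\in L^2$ can be written as $\phi=\psi+r$, where $\psi\in H^1$ is constant on $[0,h]$ and on $[1-h,1]$, and*
$$h^2\|\psi'\|_2^2+\|r\|_2^2\le C\,\mathcal E(\phi).$$

**Proof:** Let $W_y=\{x:|x-y|\le c_0d(y)\}$ and $A_yg=d(y)^{-1}\int_{W_y}g$. Since $d$ is 1-Lipschitz, $1/2\le d(x)/d(y)\le3/2$ for $x\in W_y$. Also, the set $\{y:x\in W_y\}$ lies between the intervals with centre $x$ and radii $2c_0d(x)/3$ and $2c_0d(x)$. Hence, for $g\ge0$,
$$C^{-1}\int g\le\int A_yg\,dy\le C\int g.\tag{5.3}$$

Take a smooth density $\omega$ supported in $[-1,1]$, and set
$$k(y,x)=\frac1{c_0d(y)}\,\omega\Big(\frac{x-y}{c_0d(y)}\Big),\qquad\zeta(y)=\int k(y,x)\phi(x)\,dx.$$
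The function $\zeta$ is locally Lipschitz on $]0,1[$. The functions $k(y,\cdot)$ and $d(y)\partial_yk(y,\cdot)$ are supported in $W_y$ and bounded by $C/d(y)$, and their integrals are $1$ and $0$. By the Cauchy–Schwarz inequality and (M), for almost all $y$,
$$\big(\zeta(y)-P\phi(y)\big)^2+d(y)^2\zeta'(y)^2\le CA_y\big(\phi-P\phi(y)\big)^2\le CV\phi(y).$$
In particular, $\|d\,\zeta'\|_2^2\le C\mathcal E(\phi)$.

For $x\in W_y$ we have $(\zeta(x)-\zeta(y))^2\le CA_y(d\,\zeta')^2$. It follows that
$$A_y(\phi-\zeta)^2\le C\{V\phi(y)+A_y(d\,\zeta')^2\}.$$
Integrating in $y$ and using (5.3), we get $\|\phi-\zeta\|_2^2\le C\mathcal E(\phi)$.

Let $\psi=\zeta$ on $[h,1-h]$, extended by constants. Then $h\|\psi'\|_2\le\|d\,\zeta'\|_2$. Hardy's inequality $\int_0^h(\zeta-\zeta(h))^2\le4\int_0^hy^2\zeta'(y)^2dy$ and its analogue at $1$ give $\|\zeta-\psi\|_2\le2\|d\,\zeta'\|_2$. □

**Lemma 5.2.** *Let $V^\delta\Phi(z)$ be the variance of $\Phi(z+\delta U)$, where $U$ has density $K$. Let $J$ be a compact interval and let $p$ be positive and continuous on $J$. Suppose that, as $\delta\to0$, $\Phi_\delta\to\Phi$ in $L^2$ on a neighbourhood of $J$, with $\Phi\in H^1(J)$. Then*
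$$\liminf\delta^{-2}\int_Jp\,V^\delta\Phi_\delta\ge\mu\int_Jp\,\Phi'^2.$$

**Proof:** The function $m_\delta(z)=\delta^{-1}\int uK(u)\Phi_\delta(z+\delta u)\,du$ is a covariance divided by $\delta$. Therefore $m_\delta^2\le\mu\delta^{-2}V^\delta\Phi_\delta$. For smooth $\eta$ with support in the interior of $J$,
$$\int\eta\,m_\delta=\int\Phi_\delta(x)\,\delta^{-1}\!\int uK(u)\eta(x-\delta u)\,du\,dx\to\mu\int\eta\,\Phi'.$$
Thus
$$\mu\Big(\int\eta\Phi'\Big)^2\le\Big(\int\frac{\eta^2}{p}\Big)\liminf\delta^{-2}\int_JpV^\delta\Phi_\delta.$$
Now let $\eta\to p\Phi'$ in $L^2(J)$. □

**Lemma 5.3.** *Assume (M), and let $f\in H^1$ be positive. Suppose that $h\to0$, $\|\phi_h\|_2\le C$ and $\mathcal E(\phi_h)\le Ch^2$. Then, along a subsequence, $\phi_h$ converges in $L^2$ to some $\phi\in H^1$, and*
$$\frac{b(\phi_h)}{h^2}\to-\frac\mu2\int f'\phi',\qquad\frac{b(\phi_h^2)}{h^2}\to-\mu\int f'\phi\phi',\qquad\liminf\frac1{h^2}\int fV\phi_h\ge\mu\int f\phi'^2.$$

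**Proof:** Write $\phi_h=\psi_h+r_h$ as in Lemma 5.1. Then $\|r_h\|_2\le Ch$ and $\psi_h$ is bounded in $H^1$. A subsequence of $\psi_h$ therefore converges uniformly to some $\phi\in H^1$. For $y\in[2h,1-2h]$, the measure $P(y,\cdot)$ is the law of $y+hU$. The last assertion now follows from Lemma 5.2.

For $g\in L^1$, put $\Gamma g(t)=\int_0^t(Pg-g)$. Since $\Gamma g(1)=0$, integration by parts gives
$$b(g)=-\int f'\,\Gamma g.\tag{5.4}$$
The measure $\int_0^tP(y,\cdot)\,dy$ has mass $t$ and a density with values in $[0,1]$. This density equals $1$ to the left of $t-h$ and $0$ to the right of $t+h$. Hence
$$\Gamma g(t)=\int\gamma_tg,\qquad|\gamma_t|\le I_{[t-h,t+h]},\qquad\int\gamma_t=0.\tag{5.5}$$
By Young's inequality,
$$\|\Gamma g\|_2\le2h\|g\|_2,\qquad\|\Gamma g\|_2\le\sqrt{2h}\,\|g\|_1,\qquad\|\Gamma g\|_2\le4h^2\|g'\|_2.$$
For the last bound, $g\in H^1$ and we first subtract $g(t)$ from $g$ in (5.5). Applying these bounds to the terms of $\psi_h+r_h$ and of $\psi_h^2+2\psi_hr_h+r_h^2$, we find that $h^{-2}\Gamma\phi_h$ and $h^{-2}\Gamma(\phi_h^2)$ are bounded in $L^2$.

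For $t\in[4h,1-4h]$ we have $\gamma_t(x)=\gamma((x-t)/h)$, where $\gamma(u)=\bar K(-u)-I(u\le0)$. This function is odd, and $\int u\gamma(u)\,du=\mu/2$. Let $(g_h,g)$ be either $(\phi_h,\phi)$ or $(\phi_h^2,\phi^2)$, so that $g_h\to g$ in $L^1$. For smooth $\eta$ with compact support in $]0,1[$ and small $h$,
$$h^{-2}\int\eta\,\Gamma g_h=\int g_h(x)\,h^{-1}\!\int\gamma(u)\eta(x-hu)\,du\,dx\to\frac\mu2\int\eta g'.$$
Thus $h^{-2}\Gamma g_h\to\mu g'/2$ weakly in $L^2$, and (5.4) completes the proof. □

**Proof of Theorem 3.1:** Fix $\phi\in\mathcal N\cap C^1[0,1]$. Then $h^{-2}V\phi\le\|\phi'\|_\infty^2$, and $h^{-2}V\phi\to\mu\phi'^2$ on $]0,1[$. By (5.1) and Lemma 5.3, $D(\phi)/(\mu h^2)\to Q_\tau(\phi)$. Such functions are dense in $\mathcal N\cap H^1$ for the norm of $H^1$, so
$$\limsup\frac{1-\rho}{\mu h^2}\le\Lambda(\tau).\tag{5.6}$$

Now choose $\phi_n\in\mathcal N$ with $D(\phi_n)\le1-\rho+h^3$. Then $D(\phi_n)\le Ch^2$. Put $e_n=\mathcal E(\phi_n)^{1/2}/h$, and suppose that $e_n\to\infty$ along a subsequence. Lemma 5.3 applies to $\phi_n/e_n$, with limit $0$. Along a further subsequence, both $b(\phi_n^2)$ and $(n-1)b(\phi_n)^2$ are then $o(h^2e_n^2)$. This gives $D(\phi_n)\ge h^2e_n^2(\min f-o(1))$, a contradiction.

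So $e_n$ is bounded. By Lemma 5.3, every subsequence has a further subsequence along which $\phi_n\to\phi\in\mathcal N\cap H^1$ and
$$\liminf\frac{D(\phi_n)}{\mu h^2}\ge Q_\tau(\phi)\ge\Lambda(\tau).$$
Together with (5.6), this proves the expansion and shows that $\Lambda(\tau)=Q_\tau(\phi)$. □

**Proof of Corollary 3.1:** The function $\Lambda$ is finite, concave and nonincreasing. Since $f$ is not uniform, some $\phi\in\mathcal N\cap C^1[0,1]$ has $\int f'\phi'\ne0$, and so $\Lambda(\tau)\to-\infty$ as $\tau\to\infty$. If $\Lambda(0)>0$, it follows that $\Lambda$ is positive before a unique zero and negative after it.

Along subsequences on which $nh^2$ has a finite limit, we apply Theorem 3.1. If $nh^2\to\infty$, Lemma 5.3 gives $h^{-2}D(\phi)\to-\infty$ for the function $\phi$ just chosen, so that $\rho>1$. □

**Proof of Example 3.1:** By symmetry we may take $g=\sqrt f=ce^{\beta x}$. Write $[v]=v(1)-v(0)$ and $q(u,v)=\int(u'v'-\beta^2uv)$. For $u=g\phi\perp g$,
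$$Q_\tau(\phi)=q(u,u)-4\beta^2\tau[gu]^2.$$
Let
$$k(x)=c\Big(\sin\beta x+\frac{\cos\beta-e^\beta}{\sin\beta}\cos\beta x\Big),\qquad m=\int gk.$$
Then $k''=-\beta^2k$, and $k'=\beta g$ at both endpoints. Integration by parts gives
$$q(k,v)=\beta[gv],\qquad q(g,v)=\beta[gv]-2\beta^2\int gv.$$
Since $[g^2]=2\beta$, we get $q(g,g)=0$. The symmetry of $q$ gives $[gk]=2\beta(1+m)$, and evaluating $[gk]$ yields
$$1+m=\frac{1-\cos\beta\cosh\beta}{\sin\beta\sinh\beta}.$$

The function $u_0=k-mg$ is orthogonal to $g$ and has $[gu_0]=2\beta$. Moreover, $q(u_0,v)=\beta(1-m)[gv]$ for $v\perp g$. Every $u\perp g$ can be written as $tu_0+v$ with $v\perp g$ and $[gv]=0$, and then
$$Q_\tau(\phi)=\{2\beta^2(1-m)-16\beta^4\tau\}t^2+q(v,v).$$
Choose $a$ so that $\int(v-ag)=0$. By Wirtinger's inequality,
$$q(v,v)=q(v-ag,v-ag)\ge(\pi^2-\beta^2)\|v-ag\|_2^2,$$
which is positive unless $v=0$. Since $\Lambda(\tau)$ is attained, $\Lambda(\tau)>0$ if and only if $\tau<(1-m)/(8\beta^2)$. This is the stated value of $\tau_f$.

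Finally, $\cos\beta\cosh\beta+2\sin\beta\sinh\beta-1$ vanishes at $0$, increases on $[0,\pi/2]$, is concave on $[\pi/2,\pi]$ and is negative at $\pi$. It therefore has a single zero in $]0,\pi[$. □

**Proof of Proposition 3.1:** Suppose that $\rho<1$. By approximation,
$$\mathrm{Var}\,P\phi(X_1)+nb(\phi)^2\le\rho\,\mathrm{Var}\,\phi(X_1)$$
for all $\phi\in L^2$. Hence $b(P^k\phi)^2\le\rho^k\int f\phi^2$ for all $k\ge0$.

Lemma 5.1 gives $\|\phi-\int\phi\|_2^2\le Ch^{-2}(\|\phi\|_2^2-\|P\phi\|_2^2)$, so $P^k\phi\to\int\phi$ in $L^2$. Consequently,
$$\int\phi=\int f\phi+\sum_{k\ge0}b(P^k\phi)\le C_\rho\Big(\int f\phi^2\Big)^{1/2}.$$
Take $\phi=\min(1/f,M)$, for which $f\phi^2\le\phi$, and let $M\to\infty$. We obtain $\int1/f<\infty$, which is impossible for a Lipschitz function with a zero. □

**Proof of Theorem 4.1:** Put
$$\sigma=\frac{\mu Snh^2}4,\qquad A=\frac{1+\sqrt{1+4w\sigma}}2,\qquad\ell=\frac A\sigma.$$
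Then $\sigma\to\infty$, $\ell\to0$, $A\ge1$ and $A^2=A+w\sigma$. The right side of (4.1) is $(1+o(1))\mu h^2\sigma^2/A^2$.

Fix $\delta\in\,]0,1/4[$. Let $\xi(z)=1$ for $z\le0$ and $\xi(z)=(e^{-z}-\delta)_+/(1-\delta)$ for $z\ge0$. Define
$$\phi(x)=\frac{f'(0)}{f(0)}\,\xi\Big(\frac{x-w}\ell\Big)-\frac{f'(1)}{f(1)}\,\xi\Big(\frac{1-w-x}\ell\Big),\qquad x\in\mathbb R.$$
For large $n$ the two terms have disjoint supports, and $\phi'$ vanishes outside $[w,1-w]$. Hence $\int\phi\,d\hat F_n=n^{-1}\sum_iP\phi(X_i)$, where $P$ is now the convolution kernel, $P\phi(y)=\int K(u)\phi(y+hu)\,du$. We apply (5.1) to $\phi_0=\phi-\int f\phi$.

If $g$ is Lipschitz and $g'$ vanishes outside $[h,1-h]$, Taylor's formula gives
$$b(g)=-\int g'\,(\mathrm E\bar F_{nh}-F)=-\frac{\mu h^2}2\int g'f'+O(h^3\|g'\|_1).$$
The functions $\phi_0$ and $\phi_0^2$ have uniformly bounded variation, and $-\int\phi'f'\to S$. Therefore
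$$b(\phi_0^2)=O(h^2),\qquad(n-1)b(\phi_0)^2=\mu h^2\sigma(S+o(1)).$$
Next,
$$V\phi(y)\le h^2\int u^2K(u)\int_0^1\phi'(y+thu)^2\,dt\,du.$$
Since $\int\xi'^2\le(1-\delta)^{-2}/2$ and $\int_0^\infty\xi^2\le1/2$, we obtain
$$\int fV\phi_0\le\frac{\mu h^2(S+o(1))}{2\ell(1-\delta)^2},\qquad\int f\phi_0^2\le(S+o(1))\Big(w+\frac\ell2\Big).$$
Using $2w\sigma+A=A^2(2-A^{-1})$ and $A\ge1$, we conclude that
$$\rho-1\ge\frac{-D(\phi_0)}{\int f\phi_0^2}\ge\mu h^2\sigma^2\,\frac{2-A^{-1}(1-\delta)^{-2}+o(1)}{A^2(2-A^{-1})}\ge\frac{\mu h^2\sigma^2}{A^2}\big(2-(1-\delta)^{-2}+o(1)\big).$$
The result follows because $\delta$ is arbitrary. □

**Proof of Theorem 4.2:** By (5.4) and (5.5), $\|f_h-f\|_\infty\le2h\|f'\|_\infty$. On $[h,1-h]$ we have $\mathrm E\tilde F_{nh}=\mathrm E\bar F_{nh}$. So $f_h-f=O(h^2)$ there, and
$$\int_0^h(f_h-f)=\frac{\mu h^2}2f'(0)+O(h^3),\qquad\int_{1-h}^1(f_h-f)=-\frac{\mu h^2}2f'(1)+O(h^3).\tag{5.7}$$
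In particular, $\|f_h-f\|_2^2=O(h^3)$, and (5.2) gives $\rho\le1+O(h+nh^3)$. A fixed smooth $\phi$ gives $\rho\ge1-O(h^2)$. Thus $nh^3\to0$ implies $\rho\to1$. The converse follows from Theorem 4.1 with $w=h$, applied along a subsequence on which $nh^3$ is bounded away from zero.

Now let $\sigma=\mu Snh^2/4\to\infty$ with $h\sigma\to0$. Theorem 4.1 gives $\rho-1\ge(1+o(1))\mu h^2\sigma^2$, and we must prove the reverse inequality.

Choose $\phi=\phi_n\in\mathcal N$ with $D(\phi)\le\min(0,1-\rho+h^2)$. Write $\phi=\psi+r$ as in Lemma 5.1, and put $e=\mathcal E(\phi)^{1/2}/h$. Then
$$he\le C,\qquad\|r\|_2\le Che,\qquad\|\psi\|_2\le C,\qquad\|\psi'\|_2\le Ce,$$
and $\|\psi\|_\infty^2\le\|\psi\|_2^2+2\|\psi\|_2\|\psi'\|_2\le C(1+e)$. Since $\psi$ is constant on each boundary region, (5.7) and the bounds on $f_h-f$ give
$$b(\phi)=\frac{\mu h^2}2\big\{f'(0)\psi(0)-f'(1)\psi(1)+O(1+\sqrt h\,e)\big\},\tag{5.8}$$
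$$|b(\phi^2)|\le Ch^2+Ch\big(h\|\psi\|_\infty^2+\|r\|_2^2\big)\le Ch^2(1+e).$$
Therefore
$$0\ge h^{-2}D(\phi)\ge(\min f-Ch\sigma)e^2-C\sigma(1+e),$$
which forces $e\le C\sigma$. It follows that $b(\phi^2)=o(h^2\sigma^2)$, that $\|r\|_2\to0$, and that the remainder inside the braces in (5.8) is $o(\sqrt\sigma)$.

The functions $\sigma^{-1/2}\psi(z/\sigma)$ and $\sigma^{-1/2}\psi(1-z/\sigma)$ are bounded in $H^1[0,\sigma/2]$. Every subsequence therefore has a further subsequence along which they converge locally uniformly to some $\Phi_0,\Phi_1\in H^1[0,\infty[$. The same rescalings of $\phi$ have the same limits, locally in $L^2$. Since $\int f\phi^2=1$,
$$\sum_{j=0,1}f(j)\int\Phi_j^2\le1.$$
Lemma 5.2, applied at both ends with $\delta=h\sigma$, gives
$$\liminf\frac{\int fV\phi}{\mu h^2\sigma^2}\ge B:=\sum_{j=0,1}f(j)\int\Phi_j'^2.$$
By (5.8), the Cauchy–Schwarz inequality and the bound $\Phi_j(0)^2\le\int\Phi_j^2+\int\Phi_j'^2$,
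$$\frac{(n-1)b(\phi)^2}{\mu h^2\sigma^2}\to\frac{\{f'(0)\Phi_0(0)-f'(1)\Phi_1(0)\}^2}{S}\le\sum_{j=0,1}f(j)\Phi_j(0)^2\le1+B.$$
Hence $\liminf D(\phi)/(\mu h^2\sigma^2)\ge-1$, as required. □

**Proof of Theorem 4.3:** The function $d_w$ is 1-Lipschitz and $d_w\le x^*$. Therefore
$$G(x,y):=\bar K\Big(\frac{x-y}{d_w(x)}\Big)=\int I\big(y\le x-ud_w(x)\big)K(u)\,du$$
is a continuous distribution function in $x$ for each $y\in\,]0,1[$, and it satisfies (2.1). So (5.2) and the proof of Proposition 2.1(a) apply to $F^*_{nhw}$.

Uniformly in $x$,
$$\mathrm EF^*_{nhw}(x)=\int F(x-ud_w(x))K(u)\,du=F(x)+\frac\mu2d_w(x)^2f'(x)+O(h^3).$$
Also, $n\,\mathrm{Var}\,F^*_{nhw}=\mathrm EF^*_{nhw}(1-\mathrm EF^*_{nhw})-\int G(1-G)f(y)\,dy$, which gives
$$n\,\mathrm{Var}\,F^*_{nhw}(x)=F(x)(1-F(x))-\nu d_w(x)f(x)+O(h^2).$$
Since $d_w\le h$, with equality on $[w,1-w]$, integration proves (a).

The density of $\mathrm EF^*_{nhw}$ is
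$$f^*=\int f(\cdot-ud_w)(1-ud_w')K(u)\,du=f+\mu f'd_wd_w'+O(h^2).$$
The factor $|d_wd_w'|$ equals $h^2/(2w)$ for $h^2/w<x^*<w$, and it vanishes for $x^*>w$. On the remaining set, whose length is $o(w)$, it is at most $h^2/w$. Consequently,
$$\|f^*/f-1\|_\infty=O(h^2/w),\qquad\chi^2=\int\frac{(f^*-f)^2}f\sim\frac{\mu^2Sh^4}{4w}.$$
If $nh^2w\to\infty$, then $h^2/w=o(n\chi^2)$, and (5.2) gives the upper bound in (b). The right side of (4.1) is then asymptotic to the same quantity, which proves (b).

For (c), let $Z=\prod_if^*(X_i)/f(X_i)$. By Proposition 2.1(a),
$$\mathrm E\,\mathcal L(F^*_{nhw})-\mathrm E\,\mathcal L(F_n)\le\mathrm{Cov}\big(Z,\mathcal L(F_n)\big).$$
Since $\mathrm{Var}\,Z=(1+\chi^2)^n-1=O(nh^4/w)$, the result follows from the Cauchy–Schwarz inequality. □

## REFERENCES

[1] Bickel, P.J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in", *Annals of Statistics*, **31**, 1033–1053.

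[2] Bourgain, J.; Brezis, H. and Mironescu, P. (2001). *Another look at Sobolev spaces*. In "Optimal Control and Partial Differential Equations", IOS Press, 439–455.

[3] Chen, S.X. (1999). Beta kernel estimators for density functions, *Computational Statistics & Data Analysis*, **31**, 131–145.

[4] Falk, M. (1983). Relative efficiency and deficiency of kernel type estimators of smooth distribution functions, *Statistica Neerlandica*, **37**, 73–83.

[5] Fernholz, L.T. (1997). Reducing the variance by smoothing, *Journal of Statistical Planning and Inference*, **57**, 29–38.

[6] Gasser, T. and Müller, H.-G. (1979). *Kernel estimation of regression functions*. In "Smoothing Techniques for Curve Estimation", Lecture Notes in Mathematics 757, 23–68.

[7] Giné, E. and Nickl, R. (2008). Uniform central limit theorems for kernel density estimators, *Probability Theory and Related Fields*, **141**, 333–387.

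[8] Hall, P.; DiCiccio, T.J. and Romano, J.P. (1989). On smoothing and the bootstrap, *Annals of Statistics*, **17**, 692–704.

[9] Jones, M.C. (1990). The performance of kernel density functions in kernel distribution function estimation, *Statistics & Probability Letters*, **9**, 129–132.

[10] Kozek, A.S. and Jersky, B. (2013). Variance reduction by smoothing revisited, *Probability and Mathematical Statistics*, **33**, 79–92.

[11] Leblanc, A. (2012). On estimating distribution functions using Bernstein polynomials, *Annals of the Institute of Statistical Mathematics*, **64**, 919–943.

[12] Muandet, K.; Sriperumbudur, B.; Fukumizu, K.; Gretton, A. and Schölkopf, B. (2016). Kernel mean shrinkage estimators, *Journal of Machine Learning Research*, **17**(48), 1–41.

[13] Ponce, A.C. (2004). A new approach to Sobolev spaces and connections to Γ-convergence, *Calculus of Variations and Partial Differential Equations*, **19**, 229–255.

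[14] Silverman, B.W. and Young, G.A. (1987). The bootstrap: to smooth or not to smooth?, *Biometrika*, **74**, 469–479.

[15] Tenreiro, C. (2013). Boundary kernels for distribution function estimation, *REVSTAT – Statistical Journal*, **11**, 169–190.

[16] Tenreiro, C. (2015). A note on boundary kernels for distribution function estimation, arXiv:1501.04206.

[17] Theobald, C.M. (1974). Generalizations of mean square error applied to ridge regression, *Journal of the Royal Statistical Society, Series B*, **36**, 103–106.
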